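\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[breaklinks,hidelinks]{hyperref}

\newcommand{\E}{{\bf E}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal masks for secure multiparty computations\\
in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Secure multiparty computations in floating-point arithmetic hide a real number
of magnitude at most $\beta$ by adding noise of magnitude at most $\gamma$.
Guo, Hannun, Knott, van der Maaten, Tygert, and Zhu proved that uniform noise
leaks $\beta/\gamma$ bits in the worst case. We construct noise of the same
magnitude that leaks at most $\log_2 \sec(\pi\beta/(\gamma+2\beta))$ bits,
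which is about $7.12\,(\beta/\gamma)^2$ when $\gamma/\beta$ is large.
Whenever $\gamma/\beta$ is an integer, this is exactly the least possible
worst-case leakage, and no other distribution of noise attains it.
For all other $\gamma > \beta$, it is within $23\,(\beta/\gamma)^4$ bits
of the optimum. We also solve the corresponding problem for arbitrary
two-party additive sharings, whose noise may depend on the data.
For Beaver squaring, we lower the bound on leakage
from $5/\gamma + 1/\gamma^2$ to $50/\gamma^2$ bits and determine the best
asymptotic constant for independent masks. The explicit upper bounds remain
valid when the masks are rounded to a grid of machine numbers.
\end{abstract}

\section{Introduction}

Adding a large random number to a secret hides the secret, but in
floating-point arithmetic it also discards digits. The magnitude of the noise
is therefore a scarce resource. The shape of its distribution costs nothing
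in accuracy, and the present paper determines which shape hides the most.

Guo et al.~\cite{guo} base their secure multiparty computations on the
following theorem: if $|X| \le \beta < \gamma$ and an independent mask $Y$
is uniform on $[-\gamma,\gamma]$, then $X+Y$ reveals at most $\beta/\gamma$
bits about $X$. Their bound is tight for uniform masks. We show that a mask
on the same interval, whose density is a staircase built from products
of sines, reveals at most $\Lambda(\gamma/\beta)$ bits, where
\begin{equation}
\label{Lambda}
\Lambda(a) = \log_2 \sec\left(\frac{\pi}{a+2}\right).
\end{equation}
This is less than $\beta/\gamma$ whenever $\gamma > 2\beta$. At the ratio
$\gamma/\beta = 10^5$ recommended by~\cite{guo}, it is less by a factor
of about 14,000. For every integer ratio, $\Lambda(\gamma/\beta)$ is the exact
minimum over all masks of the worst-case leakage, and our mask is the only
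minimizer. For other ratios we find the minimum up to a term of fourth order
in $\beta/\gamma$, though not exactly.

Earlier work already points toward decay like $(\beta/\gamma)^2$. Secret
sharing over the real or complex numbers, as
in~\cite{tjell-wisniewski,gundersen,makkonen-hollanti}, uses Gaussian masks
and obtains leakage inversely proportional to their variance; such masks are
unbounded. For bounded noise, Farokhi and Sandberg~\cite{farokhi-sandberg}
measure privacy by Fisher information, whose minimizer is the squared cosine
familiar from minimax estimation~\cite{bickel}. That minimization suggests
the leading term $\pi^2/(2a^2 \ln 2)$ of~(\ref{Lambda}), but gives neither
the mutual information nor the best mask at a finite ratio. The work closest
to our problem is that of Li, Khisti, and Mahajan~\cite{li}, who reduce the
privacy of smart meters to minimizing the mutual information over bounded
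noise, for a fixed distribution of the data. They solve the case of an
equiprobable bit with noise on two points, and treat larger examples
numerically. For uniform data and noise on an interval of length $B$, they
give a lower bound of order $1/B^2$ and an upper bound of order $1/B$.
Other criteria lead to other optima: geometric staircases for differential
privacy~\cite{geng-viswanath}, and uniform noise for maximal leakage under
a constraint on moments~\cite{paakkonen}. To our knowledge, the exact minimax
value and the optimal mask for Shannon information are new.

As in~\cite{guo}, the parties are honest but curious and do not collude,
and shares are real numbers that sum to the secret. Our lower bounds concern
this setting. They do not apply to modular arithmetic, in which a uniform mask
leaks nothing.

The remaining sections are arranged as follows. Section~\ref{smpc} recalls
additive sharing and Beaver squaring. Section~\ref{leakage} defines the mask
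and states the bounds, whose proofs occupy Appendices~\ref{upperproof},
\ref{lowerproof}, \ref{sharingproof}, and~\ref{Beaverproof}.
Section~\ref{numex} evaluates the bounds and their consequences for precision.

Information is measured in bits in the body of the paper and in nats
in the appendices.

\section{Secure multiparty computations}
\label{smpc}

We recall the two-party scheme of~\cite{guo}. To share a real number $X$,
its owner draws a mask $Y$, gives $X-Y$ to party~1, and gives $Y$ to party~2.
The parties add shared numbers by adding their shares. To square a shared
number, they use the method of Beaver~\cite{beaver} shown
in Table~\ref{squaring}, with three further masks $P$, $Q$, and $T$.
The two outputs sum to $P^2 + 2P(X-P) + (X-P)^2 = X^2$.

\begin{table}[h]
\begin{center}
\begin{tabular}{lll}
& party 1 & party 2 \\\hline
shares of the data & $X-Y$ & $Y$ \\
precomputed shares of $P$ & $P-Q$ & $Q$ \\
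precomputed shares of $P^2$ & $P^2-T$ & $T$ \\
revealed to both parties & $W = X-P$ & $W = X-P$ \\
output & $P^2-T + 2(P-Q)W + W^2/2$ & $T + 2QW + W^2/2$
\end{tabular}
\end{center}
\caption{What each party holds while squaring $X$}
\label{squaring}
\end{table}

Everything that party~1 sees or computes is a function of
\begin{equation}
\label{view}
V = (X-Y,\; P-Q,\; P^2-T,\; X-P).
\end{equation}
When the data and the masks are independent, party~2 learns about $X$ only
through $X-P$, and so learns no more than party~1.

In~\cite{guo}, $|X| \le 1$, the masks $Y$, $P$, and $Q$ have magnitude
at most $\gamma$, and $T$ has magnitude at most $\gamma^2$. The estimate given
there for the roundoff in $X^2$ is $6\gamma^2\epsilon$, where $\epsilon$ is
the machine precision. The estimate depends only on these magnitudes,
which we leave unchanged.

\section{Information leakage}
\label{leakage}

We write $I$ for mutual information and use its standard properties, as found
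in~\cite{cover-thomas,polyanskiy-wu}. The worst-case leakage of a mask $Y$ is
\begin{equation}
C_\beta(Y) = \sup I(X;\, X+Y),
\end{equation}
where the supremum is over all $X$ independent of $Y$ with $|X| \le \beta$.

Given positive real numbers $\beta$ and $\gamma$, we set
\begin{equation}
\label{parameters}
a = \frac{\gamma}{\beta}, \qquad N = \lfloor a \rfloor, \qquad
m = \left\lfloor \frac{N}{2} \right\rfloor + 1, \qquad
\theta = \frac{\pi}{a+2}, \qquad \sigma_k = \sin(k\theta).
\end{equation}
We cut $(-\gamma,\gamma)$ into steps of width $2\beta$, working inward from
both ends, so that $y$ lies in step $k = \lceil (\gamma-|y|)/(2\beta) \rceil$,
with $1 \le k \le m$. On step $k$ we define
\begin{equation}
\label{mask}
F(y) = \left\{\begin{array}{ll}
\sigma_m^2, & \hbox{if $N$ is even and $k = m$} \\
\sigma_k \, \sigma_{k+1}, & \hbox{otherwise,}
\end{array}\right.
\end{equation}
and we set $F(y) = 0$ for $|y| \ge \gamma$. We call a random variable with
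density proportional to $F$ a {\it sine mask} for $(\beta,\gamma)$.
When $a$ is the integer $N$, drawing a sine mask is simple: divide
$[-\gamma,\gamma]$ into $N$ equal intervals, choose the $k$th with probability
proportional to $\sin(k\pi/(N+2)) \, \sin((k+1)\pi/(N+2))$, and draw uniformly
from the chosen interval.

The first theorem, proven in Appendix~\ref{upperproof}, bounds the leakage
of the sine mask.
\begin{theorem}
\label{upper}
Suppose that $\beta$ and $\gamma$ are positive real numbers, $Y$ is a sine
mask for $(\beta,\gamma)$, and $X$ is independent of $Y$ with $|X| \le \beta$.
Then,
\begin{equation}
\label{main}
I(X;\, X+Y) \le \Lambda\left(\frac{\gamma}{\beta}\right)
= \log_2 \sec\left(\frac{\pi\beta}{\gamma+2\beta}\right).
\end{equation}
If $\gamma/\beta$ is an integer, then equality holds when $X$ is $\pm\beta$
with equal probabilities. Otherwise, $C_\beta(Y) < \Lambda(\gamma/\beta)$.
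\end{theorem}

Appendix~\ref{upperproof} also verifies that
\begin{equation}
\label{estimates}
\Lambda(a) \le \frac{\pi^2}{2 (a+1)^2 \ln 2} \quad\hbox{for } a \ge 1,
\qquad\qquad \Lambda(a) < \frac{1}{a} \quad\hbox{for } a > 2.
\end{equation}
Thus~(\ref{main}) improves on Theorem~1 of~\cite{guo} for every
$\gamma > 2\beta$. For $\beta < \gamma \le 2\beta$, the sine mask is uniform,
so the bound $\beta/\gamma$ of~\cite{guo} applies to it as well.

The next theorem, proven in Appendix~\ref{lowerproof}, is the converse.
It assumes nothing about the mask other than its magnitude.
\begin{theorem}
\label{lower}
Suppose that $0 < \beta \le \gamma$ and $Y$ is any random variable
with $|Y| \le \gamma$. If $\gamma/\beta$ is an integer, then
\begin{equation}
\label{exact}
C_\beta(Y) \ge \Lambda\left(\frac{\gamma}{\beta}\right),
\end{equation}
with equality if and only if $Y$ is a sine mask for $(\beta,\gamma)$.
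Whether or not $\gamma/\beta$ is an integer,
\begin{equation}
\label{nearly}
C_\beta(Y) \ge \Lambda\left(\frac{\gamma}{\beta}\right)
- 23 \left(\frac{\beta}{\gamma}\right)^4.
\end{equation}
\end{theorem}

For matrices, correlating the entries of the mask brings no further gain:
\begin{corollary}
\label{matrices}
Suppose that $X$ and $Y$ are independent random matrices of the same shape,
with $d$ entries each, of magnitudes at most $\beta$ and $\gamma$,
respectively. If the entries of $Y$ are independent sine masks
for $(\beta,\gamma)$, then $I(X;\, X+Y) \le d \, \Lambda(\gamma/\beta)$.
If $\gamma/\beta$ is an integer, then for every distribution of $Y$ the
supremum of $I(X;\, X+Y)$ over $X$ is at least $d \, \Lambda(\gamma/\beta)$.
\end{corollary}
Indeed, $I(X;\, X+Y)$ is at most $\sum_j I(X_j;\, X_j+Y_j)$ when the entries
$Y_j$ are independent, and at least that sum when the entries $X_j$ are
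independent. Theorems~\ref{upper} and~\ref{lower} then apply to each term.

The shares $X-Y$ and $Y$ place all the leakage on one party and use a mask
that ignores the data. More generally, an {\it additive sharing} is any
randomized map from $x \in [-\beta,\beta]$ to a pair of real numbers $(A,B)$
with $A+B = x$. We denote by $C_1$ and $C_2$ the suprema of $I(X;A)$ and
$I(X;B)$ over all distributions of $X$ on $[-\beta,\beta]$. The sine mask
yields an optimal scheme in this larger class too,
as Appendix~\ref{sharingproof} proves:
\begin{theorem}
\label{sharing}
Suppose that $\beta$ and $\Gamma$ are positive real numbers such that
$M = 2\Gamma/\beta > 1$. Then, every additive sharing with $|A| \le \Gamma$
and $|B| \le \Gamma$ satisfies
\begin{equation}
\label{sharinglower}
C_1 + C_2 \ge 2 \, \Lambda(\lceil M \rceil - 1).
\end{equation}
If $Y$ is a sine mask for $(\beta/2,\, \Gamma-\beta/2)$, then the shares
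$A = X/2+Y$ and $B = X/2-Y$ have magnitude at most $\Gamma$ and satisfy
$C_1 = C_2 \le \Lambda(M-1)$. In particular, when $M$ is an integer, the least
possible value of $\max(C_1,C_2)$ is exactly
$\log_2 \sec(\pi\beta/(2\Gamma+\beta))$.
\end{theorem}

For squaring, Theorem~3 of~\cite{guo} bounds the leakage under uniform masks
by $5/\gamma + 1/\gamma^2$. The last theorem, proven
in Appendix~\ref{Beaverproof}, gives an explicit bound of the optimal order
and identifies the optimal constant.
\begin{theorem}
\label{Beaver}
Suppose that $\gamma > 3$, that $X$, $Y$, $P$, $Q$, and $T$ are independent,
that $|X| \le 1$, and that $V$ is given by~(\ref{view}). If $Y$, $P$, and $Q$
are sine masks for $(1,\gamma)$ and $T$ is a sine mask
for $(2\gamma,\gamma^2)$, then
\begin{equation}
\label{square}
I(X; V) \le 3 \, \Lambda(\gamma) + \Lambda\left(\frac{\gamma}{2}\right)
< \frac{50}{\gamma^2}.
\end{equation}
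Moreover, let $L(\gamma)$ be the infimum of $\sup_X I(X;V)$ over all
independent masks with $|Y|, |P|, |Q| \le \gamma$ and $|T| \le \gamma^2$.
Then,
\begin{equation}
\label{sharp}
\lim_{\gamma \to \infty} \gamma^2 L(\gamma) = \frac{\pi^2 + 2\omega}{\ln 2},
\end{equation}
where $\omega$ is the least eigenvalue of $-d^2/dp^2 + \pi^2 p^2$ on $[-1,1]$
with Dirichlet boundary conditions.
\end{theorem}
The least eigenvalue of the same operator on the whole line is $\pi$, and the
Rayleigh quotient of $\cos(\pi p/2)$ on $[-1,1]$ is $7\pi^2/12 - 2$. These two
numbers bracket $\omega$, so the limit in~(\ref{sharp}) lies between 23.3
and 25.1. Schr\"odinger operators arise similarly in the minimization of Fisher
information for privacy~\cite{farokhi}.

The explicit upper bounds also hold for machine numbers,
as Appendix~\ref{Beaverproof} shows:
\begin{corollary}
\label{machine}
Suppose that $\delta \le 1$ is a power of 2, $\gamma$ is an integer, and $X$
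takes values that are integer multiples of $\delta$. Then, (\ref{main})
and~(\ref{square}) remain true when every mask is rounded to the nearest
multiple of $\delta$, and the square of the rounded $P$ is rounded likewise.
\end{corollary}
If $2\gamma^2 \le 2^{53}\delta$, then every quantity in the first four rows
of Table~\ref{squaring} is exactly representable in double precision. Roundoff
in the outputs is a function of what each party already holds, so it leaks
nothing further.

\section{Numerical examples}
\label{numex}

Table~\ref{values} evaluates the worst-case leakage of the uniform and sine
masks. By Theorem~\ref{lower}, no mask can improve on any entry of the last
row. For a million numbers masked at $\gamma/\beta = 10^5$, uniform masks can
leak 10 bits in total, whereas Corollary~\ref{matrices} limits sine masks
to less than $0.00072$ bits.

\begin{table}[h]
\begin{center}
\begin{tabular}{lllllll}
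$\gamma/\beta$ & 2 & 3 & 4 & 10 & 100 & $10^5$ \\\hline
uniform mask & 0.5 & 0.333 & 0.250 & 0.100 & $10^{-2}$ & $10^{-5}$ \\
sine mask & 0.5 & 0.306 & 0.208 & 0.050 & $6.84 \times 10^{-4}$ &
$7.12 \times 10^{-10}$
\end{tabular}
\end{center}
\caption{Worst-case leakage, in bits, from masking one number}
\label{values}
\end{table}

For squaring, the authors of~\cite{guo} equate their estimate of roundoff,
$6\gamma^2\epsilon$, with their simplified bound on leakage, $6/\gamma$.
Both then equal $6\epsilon^{1/3}$, about $3.6 \times 10^{-5}$ in double
precision. The same calculation with~(\ref{square}) gives
$\gamma \approx 1.4 \times 10^4$ and the common value
$\sqrt{300\epsilon} \approx 2.6 \times 10^{-7}$. The cube root of the machine
precision thus becomes a square root. The grid of Corollary~\ref{machine}
preserves this order, since $\delta$ can lie between $\gamma^2\epsilon$
and $2\gamma^2\epsilon$.

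Lemma~\ref{discrete} below also evaluates the minimum in Theorem~3
of~\cite{li} for equiprobable binary demand and a battery of any integer
capacity $B$: the optimal rate of leakage is $\log_2 \sec(\pi/(B+3))$ bits.

\appendix
\section{Proof of Theorem~\ref{upper}}
\label{upperproof}

In all appendices, $\lambda(a) = \ln \sec(\pi/(a+2))$ is the value
of $\Lambda(a)$ in nats, and $D$ is the relative entropy. If an observation
$Z$ has distribution $\mu_x$ given $X = x$ and distribution $\mu$ overall,
then every probability measure $\nu$ satisfies the standard identity
\begin{equation}
\label{golden}
I(X;Z) + D(\mu \,\|\, \nu) = \E\, D(\mu_X \,\|\, \nu).
\end{equation}

We rescale so that $\beta = 1/2$ and $\gamma = a/2$. The next lemma reduces
the theorem to choosing a function $G$. The monotonicity in its proof is the
one-dimensional case of Anderson's inequality~\cite{anderson}.

\begin{lemma}
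\label{unimodal}
Suppose that $F$ and $G$ are step functions with finitely many steps, even and
nonincreasing in $|y|$, positive for $|y| < a/2$ and $|y| < (a+1)/2$,
respectively, and zero elsewhere. Suppose that $Y$ has the density
$f = F/\int F$. Then,
\begin{equation}
\label{certificate}
C_{1/2}(Y) \le \int_{-a/2}^{a/2} f(y) \ln R(y) \, dy
+ \ln\frac{\int G}{\int F},
\qquad\hbox{where}\quad R(y) = \frac{F(y)}{\sqrt{G(y-1/2) \, G(y+1/2)}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g = G/\int G$. Where $g$ is positive, $\ln g = c + u$, for a constant $c$
and a nonnegative step function $u$ that is even and nonincreasing in $|y|$.
Both $f$ and $u$ are nonnegative combinations of indicators of intervals
centered at 0. The length of the overlap between one such interval and the
translate of another by $x$ is even in $x$ and nonincreasing in $|x|$.
The same is therefore true, for $|x| \le 1/2$,
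of $J(x) = \int f(y) \ln g(y+x) \, dy$. Hence, for $|x| \le 1/2$,
\begin{equation}
D\bigl(f(\cdot - x) \,\|\, g\bigr) = \int f \ln f - J(x)
\le \int f \ln f - \frac{J(-1/2) + J(1/2)}{2}.
\end{equation}
The right-hand side equals that of~(\ref{certificate}),
and~(\ref{golden}) finishes the proof.
\end{proof}

We apply the lemma to $F$ from~(\ref{mask}), with the notation
of~(\ref{parameters}) and $s = a - N$. For $|v| < (a+1)/2$, we say that $v$
lies in step $k = \lceil (a+1)/2 - |v| \rceil$ of $G$, and define
\begin{equation}
G(v) = \left\{\begin{array}{ll}
\sigma_k^2 \cos\theta, & k \le m \\
\sigma_m \, \sigma_{m+1}, & k = m+1.
\end{array}\right.
\end{equation}
Step $m+1$ can occur only when $N$ is odd. Since $m\theta \le \pi/2$, we have
$0 < \sigma_1 < \dots < \sigma_m$. When $N$ is odd,
$(2m+1)\theta = (N+2)\theta \le \pi$, so also $\sigma_m \le \sigma_{m+1}$.
Thus $F$ and $G$ satisfy the hypotheses of the lemma.

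The identity $\sigma_{k-1} + \sigma_{k+1} = 2\sigma_k \cos\theta$ gives
\begin{equation}
\label{average}
\sigma_k^2 \cos\theta = \frac{\sigma_{k-1}\sigma_k + \sigma_k\sigma_{k+1}}{2},
\end{equation}
and summing over $k$ gives
\begin{equation}
\label{summed}
2 \sum_{k=1}^m \sigma_k^2 \cos\theta
= 2 \sum_{k=1}^{m-1} \sigma_k \sigma_{k+1} + \sigma_m \sigma_{m+1}.
\end{equation}
Ignoring finitely many endpoints, if $y$ lies in step $k \le m-1$ of $F$,
then the two points $y \pm 1/2$ lie in steps $k$ and $k+1$ of $G$, so that
\begin{equation}
\label{outer}
R(y) = \sec\theta \quad\hbox{on steps } 1, \dots, m-1 \hbox{ of } F.
\end{equation}
The treatment of the central step depends on the parity of $N$.

{\it Suppose that $N$ is even.} Step $m$ of $F$ is $|y| < s/2$, and step $m$
of $G$ is $|v| < (1+s)/2$. For $y$ in the former, both $y \pm 1/2$ lie in the
latter, so $R(y) = \sec\theta$ there too. The first term on the right-hand
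side of~(\ref{certificate}) is thus $\lambda(a)$. Since
$m\theta = \pi/2 - s\theta/2$, we have $\sigma_m = \cos(s\theta/2)$ and
$\sigma_{m+1} = \sigma_m \cos\theta + \sin(s\theta/2) \sin\theta$.
Together with~(\ref{summed}), these yield
\begin{equation}
\int F - \int G
= s \sigma_m^2 - \sigma_m\sigma_{m+1} + (1-s) \sigma_m^2 \cos\theta
= \sigma_m^2 \sin\theta
\left( s \tan\frac{\theta}{2} - \tan\frac{s\theta}{2} \right).
\end{equation}
This vanishes for $s = 0$ and is positive for $0 < s < 1$, by strict convexity
of the tangent. Hence $C_{1/2}(Y) \le \lambda(a)$, strictly if $s > 0$.

{\it Suppose that $N$ is odd.} Step $m$ of $F$ is $|y| < (1+s)/2$, and step
$m+1$ of $G$ is $|v| < s/2$, so~(\ref{summed}) shows that $\int F = \int G$.
Let $\rho = \ln(\sigma_{m+1}/\sigma_m)$. For $|y| < (1-s)/2$, both $y \pm 1/2$
lie in step $m$ of $G$, and $\ln R(y) = \rho + \lambda(a)$.
For $(1-s)/2 < |y| < (1+s)/2$, they lie in steps $m$ and $m+1$,
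and $\ln R(y) = (\rho + \lambda(a))/2$. These two sets have lengths $1-s$
and $2s$, so
\begin{equation}
\label{central}
\int_{-(1+s)/2}^{(1+s)/2} \bigl( \ln R(y) - \lambda(a) \bigr) \, dy
= \rho - s\lambda(a).
\end{equation}
Now $m\theta = \pi/2 - (1+s)\theta/2$, so $\rho = \eta(s)$, where,
with $\theta$ held fixed,
\begin{equation}
\eta(t) = \ln\cos\frac{(1-t)\theta}{2} - \ln\cos\frac{(1+t)\theta}{2}.
\end{equation}
We have $\eta(0) = 0$ and $\eta(1) = \lambda(a)$, while
$\eta''(t) = (\theta^2/4) \, (\sec^2((1+t)\theta/2) - \sec^2((1-t)\theta/2))$
is positive for $0 < t \le 1$. Therefore~(\ref{central}) vanishes for $s = 0$
and is negative for $0 < s < 1$. Since $f$ is constant on step $m$, combining
(\ref{certificate}), (\ref{outer}), and~(\ref{central}) again gives
$C_{1/2}(Y) \le \lambda(a)$, strictly if $s > 0$.

If $s = 0$, then $\sigma_k = \sigma_{N+2-k}$. So $F$ and $G$ equal
$\sigma_k\sigma_{k+1}$ and $\sigma_k^2\cos\theta$ on the $k$th unit intervals
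from the left in their respective supports, and $R = \sec\theta$ throughout.
By~(\ref{average}), $G/\int G$ is the density of $X+Y$ when $X$ is $\pm 1/2$
with equal probabilities, and $\int G = \int F$. For that $X$, we obtain
$I(X;\, X+Y) = \int f \ln R = \lambda(a)$. This proves Theorem~\ref{upper}.

Finally, we verify~(\ref{estimates}). Since $\sin\theta \le \theta$
and $\cos\theta \ge 1 - 2\theta/\pi$, we have $\tan\theta \le \pi/a$, so
\begin{equation}
\label{derivative}
0 < -\lambda'(a) = \frac{\theta \tan\theta}{a+2}
\le \frac{\pi^2}{a(a+2)^2} \le \frac{\pi^2}{(a+1)^3}
\quad\hbox{for } a \ge 1.
\end{equation}
Integrating from $a$ to $\infty$ gives the first estimate. Convexity of the
tangent gives $\lambda(a) = \int_0^\theta \tan t \, dt < (\theta\tan\theta)/2$,
so $(a\lambda(a))' < 0$ for $a \ge 2$. As $2\lambda(2) = \ln 2$, the second
estimate follows.

\section{Proof of Theorem~\ref{lower}}
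\label{lowerproof}

We use two classical facts. The first is a theorem of
Kemperman~\cite{kemperman} (see also Chapter~5 of~\cite{polyanskiy-wu}):
if the supremum $C$ of $I(X;Z)$ over all inputs to a channel $x \mapsto \mu_x$
is finite, then there is a probability measure $\nu$ on the space of outputs
such that
\begin{equation}
\label{center}
D(\mu_x \,\|\, \nu) \le C \quad\hbox{for every input } x.
\end{equation}
By~(\ref{golden}), any distribution of inputs attaining $C$ has $\nu$ as its
distribution of outputs.

The second concerns the $n \times n$ matrix $K_n$ whose entries are $1/2$
immediately above and below the diagonal and 0 elsewhere. Its eigenvalues are
$\cos(j\pi/(n+1))$ for $j = 1$, \dots, $n$, so its spectral norm is
\begin{equation}
\label{path}
\|K_n\| = \cos\frac{\pi}{n+1},
\end{equation}
and the eigenvector for the largest eigenvalue has the entries
$\sin(k\pi/(n+1))$. This fact underlies the inequality
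of Fej\'er~\cite{fejer} for nonnegative trigonometric polynomials and its
analogue on the line due to Boas and Kac~\cite{boas-kac}. The next lemma
connects it with the Shannon entropy $H$.

\begin{lemma}
\label{discrete}
Suppose that $p_1$, \dots, $p_n$ are probabilities summing to 1,
that $p_0 = p_{n+1} = 0$, and that $q_k = (p_{k-1}+p_k)/2$
for $k = 1$, \dots, $n+1$. Then,
\begin{equation}
H(q) - H(p) \ge \lambda(n),
\end{equation}
with equality if and only if $p_k$ is proportional
to $\sin(k\pi/(n+2)) \, \sin((k+1)\pi/(n+2))$.
\end{lemma}

\begin{proof}
Regrouping the terms of $H(q)$, applying the log-sum inequality, and then
applying~(\ref{path}) to $K_{n+1}$ and the unit vector $(\sqrt{q_k})$, we get
\begin{equation}
H(q) - H(p) = \sum_{k=1}^n p_k \ln\frac{p_k}{\sqrt{q_k q_{k+1}}}
\ge -\ln \sum_{k=1}^n \sqrt{q_k q_{k+1}}
\ge -\ln\cos\frac{\pi}{n+2}.
\end{equation}
The first inequality is an equality exactly when $p_k$ is proportional
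to $\sqrt{q_k q_{k+1}}$, and the second exactly when $\sqrt{q_k}$ is
proportional to $\sin(k\pi/(n+2))$. These conditions force the stated form
of $p$. By~(\ref{average}), that $p$ satisfies both.
\end{proof}

We rescale and translate so that $X$ ranges over $[0,1]$ and $Y$ over $[0,a]$,
where $a = N+s$, $N \ge 1$, and $0 \le s < 1$. We write $C$ for the worst-case
leakage and $\{y\}$ for the fractional part of $y$.

If $Y$ has no density, then $C = \infty$. Indeed, for uniform $X$, the sum
$X+Y$ has a density, whereas the distribution of $x+Y$ has a singular part for
every $x$. We may therefore assume that $Y$ has a density $f$. Let $w$ be the
density of $\{Y\}$ on $[0,1)$, and let $\alpha = \int_0^s w$.

First take $X$ to be 0 or 1 with equal probabilities. Then $\{X+Y\} = \{Y\}$
is independent of $X$. Given $\{Y\} = t$, the integer part of $Y$ lies among
$N+1$ consecutive integers if $t < s$, and among $N$ if $t > s$. Denoting its
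conditional distribution by $p^{(t)}$, and defining $q^{(t)}$ from $p^{(t)}$
as in Lemma~\ref{discrete}, we obtain
\begin{equation}
\label{cosets}
C \ge I(X;\, X+Y) = \int_0^1 w(t) \, \bigl( H(q^{(t)}) - H(p^{(t)}) \bigr) \, dt
\ge \alpha \, \lambda(N+1) + (1-\alpha) \, \lambda(N).
\end{equation}
When $s = 0$, this is~(\ref{exact}).

Suppose that $s = 0$ and $C = \lambda(N)$. Then equality holds
throughout~(\ref{cosets}). So $f(t+k-1) = w(t) \, p_k$ for almost every
$t \in [0,1)$, where $p$ is the minimizer in Lemma~\ref{discrete} for $n = N$,
and $X+Y$ has the density $g(t+k-1) = w(t) \, q_k$. Since $X$ attains $C$,
(\ref{center}) gives $D(f(\cdot-x) \,\|\, g) \le \lambda(N)$ for every
$x \in [0,1]$. The sums $\sum_k p_k \ln(p_k/q_k)$
and $\sum_k p_k \ln(p_k/q_{k+1})$ are equal, as $p_k = p_{N+1-k}$, and their
average is $\lambda(N)$. Hence
\begin{equation}
D\bigl(f(\cdot-x) \,\|\, g\bigr)
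= \lambda(N) + \int_0^1 w(t) \ln\frac{w(t)}{w(\{t+x\})} \, dt.
\end{equation}
The integral is a relative entropy, and must therefore vanish for every $x$.
Thus the distribution of $\{Y\}$ is invariant under all translations modulo~1,
so $w = 1$ almost everywhere and $Y$ is a sine mask. Conversely, a sine mask
gives equality by Theorem~\ref{upper}.

To prove~(\ref{nearly}), we may assume that $C \le \lambda(a)$. Now take $X$
to be uniform on $[0,1]$. Then $\{X+Y\}$ is uniform, so the data-processing
inequality and Pinsker's inequality yield
\begin{equation}
\label{Pinsker}
\lambda(a) \ge C \ge I(X;\, \{X+Y\}) = \int_0^1 w \ln w \ge 2(\alpha-s)^2.
\end{equation}
The function $\lambda$ is convex, being an increasing convex function of the
convex function $\pi/(a+2)$. So $s\lambda(N+1) + (1-s)\lambda(N) \ge \lambda(a)$,
and combining~(\ref{cosets}) and~(\ref{Pinsker}) gives
\begin{equation}
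C \ge \lambda(a) - \bigl( \lambda(N) - \lambda(N+1) \bigr) \sqrt{\lambda(a)/2}
\ge \lambda(a) - \frac{\pi^2}{a^3} \cdot \frac{\pi}{2a},
\end{equation}
where the last step uses~(\ref{derivative}), (\ref{estimates}), and $N+1 > a$.
Since $\pi^3/(2 \ln 2) < 23$, this proves~(\ref{nearly})
and hence Theorem~\ref{lower}.

\section{Proof of Theorem~\ref{sharing}}
\label{sharingproof}

The upper bound follows from Theorem~\ref{upper} applied to $X/2$, because
the sine mask is symmetric and $(\Gamma-\beta/2)/(\beta/2) = M-1$.

For~(\ref{sharinglower}), we may assume that $C_1$ and $C_2$ are finite.
Let $\nu_1$ and $\nu_2$ be probability measures on $[-\Gamma,\Gamma]$
satisfying~(\ref{center}) for the channels from $X$ to $A$ and from $X$
to $B$. Let $\mu_x$ be the distribution of $A$ given $X = x$, and let
$\nu_2^x$ be the image of $\nu_2$ under $t \mapsto x-t$. Since $A = x-B$,
we have both $D(\mu_x \,\|\, \nu_1) \le C_1$
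and $D(\mu_x \,\|\, \nu_2^x) \le C_2$. Jensen's inequality then gives,
for every $x \in [-\beta,\beta]$,
\begin{equation}
\label{affinity}
\int \sqrt{d\nu_1 \, d\nu_2^x}
\ge \exp\left( -\frac{D(\mu_x \,\|\, \nu_1) + D(\mu_x \,\|\, \nu_2^x)}{2} \right)
\ge e^{-(C_1+C_2)/2}.
\end{equation}

Let $\phi$ and $\psi$ be the square roots of the densities of the absolutely
continuous parts of $\nu_1$ and $\nu_2$. Both vanish outside
$[-\Gamma,\Gamma]$ and have norm at most 1 in $L^2$. Let $S$ be a Borel set
of length zero carrying the singular part of $\nu_1$. Fubini's theorem gives
$\int \nu_2^x(S) \, dx = 0$, so $\nu_2^x(S) = 0$ for almost every $x$.
For such $x$, the set $S$ contributes nothing to the left-hand side
of~(\ref{affinity}). Off $S$, the measure $\nu_1$ has a density, so the
singular part of $\nu_2^x$ contributes nothing either. Therefore
\begin{equation}
\label{convolution}
\int \phi(t) \, \psi(x-t) \, dt \ge e^{-(C_1+C_2)/2}
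\end{equation}
for almost every $x \in [-\beta,\beta]$. A convolution of two functions
in $L^2$ is continuous, so~(\ref{convolution}) also holds at $x = \pm\beta$.
Averaging these two cases and writing $\chi(t) = \psi(-t)$ yields
\begin{equation}
\label{bilinear}
e^{-(C_1+C_2)/2}
\le \int \phi(t) \, \frac{\chi(t-\beta) + \chi(t+\beta)}{2} \, dt.
\end{equation}

For almost every $t \in [0,\beta)$, the lattice $t + \beta\mathbb{Z}$ meets
$[-\Gamma,\Gamma]$ in $n(t) \le \lceil M \rceil$ consecutive points.
Let $\phi_t$ and $\chi_t$ be the vectors of values of $\phi$ and $\chi$ at
those points. By~(\ref{path}) and the Cauchy-Schwarz inequality, the
right-hand side of~(\ref{bilinear}) is
\begin{equation}
\int_0^\beta \phi_t^\top K_{n(t)} \, \chi_t \, dt
\le \cos\frac{\pi}{\lceil M \rceil + 1}.
\end{equation}
Taking logarithms gives~(\ref{sharinglower})
and proves Theorem~\ref{sharing}.

\section{Proofs of Theorem~\ref{Beaver} and Corollary~\ref{machine}}
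\label{Beaverproof}

We begin with the decomposition from Appendix~C of~\cite{guo}.
With $W = X-P$, observing $V$ is equivalent to observing $X-Y$, $X-Q$, and the
pair $(W,\, P^2-T)$. These three are conditionally independent given $X$, so
\begin{equation}
\label{split}
I(X;V) \le I(X;\, X-Y) + I(X;\, X-Q) + I(X;\, X-P) + I(X;\, P^2-T \;|\; W).
\end{equation}
Given $W = w$, the mask $T$ keeps its distribution and remains independent
of $X$, while $P^2 = (X-w)^2$ is a function of $X$. Hence
\begin{equation}
\label{conditional}
I(X;\, P^2-T \;|\; W=w) = I(P^2;\, P^2-T \;|\; W=w).
\end{equation}

Given $W = w$, any two possible values of $P$ differ by at most 2 and lie
in $[-\gamma,\gamma]$. So $P^2$ lies in an interval of length at most
$\gamma^2 - (\gamma-2)^2 = 4\gamma-4$. Translation does not affect mutual
information, so for sine masks Theorem~\ref{upper} bounds~(\ref{conditional})
by $\lambda(\gamma/2)$. It bounds each of the first three terms on the
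right-hand side of~(\ref{split}) by $\lambda(\gamma)$.
With~(\ref{estimates}) and $7\pi^2/(2\ln 2) < 50$, this proves~(\ref{square}).

For Corollary~\ref{machine}, adding a rounded mask to a multiple of $\delta$
gives almost surely the same result as adding the mask first and then
rounding. The data-processing inequality therefore preserves~(\ref{main}).
The preceding argument then preserves~(\ref{square}), since, given $W$,
the rounded square lies in an interval of length
at most $4\gamma - 4 + \delta < 4\gamma$.

It remains to prove~(\ref{sharp}). We set $h = 1/\gamma$, $Z = hX$, and
$(y,q,p,t) = (hY,\, hQ,\, hP,\, h^2T)$. Thus $|Z| \le h$, and $y$, $q$, $p$,
and $t$ are independent random variables in $[-1,1]$. The upper bound uses the
following form, uniform over inputs, of the familiar local relation between
mutual information and Fisher information.

\begin{lemma}
\label{Fisher}
Suppose that $U$ has the density $\phi^2$, where $\phi$ is smooth,
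nonnegative, and compactly supported. Then,
\begin{equation}
\limsup_{b \to 0} \frac{C_b(U)}{b^2} \le 2 \int (\phi')^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $b_n \to 0$ and inputs $Z_n$ with $|Z_n| \le b_n$, and let
$\kappa(u,r) = u^2 \ln(u^2/r^2) - u^2 + r^2$. Then
$I(Z_n;\, Z_n+U) = \int e_n(v) \, dv$, where
\begin{equation}
e_n(v) = \min_{r \ge 0} \E\, \kappa\bigl(\phi(v-Z_n),\, r\bigr),
\end{equation}
since the minimum occurs when $r^2$ is the density of $Z_n+U$ at $v$.
Both $\kappa$ and $\partial\kappa/\partial u$ vanish at $u = r$,
and $\partial^2\kappa/\partial u^2 = 4 + 4\ln(u/r)$. In particular,
$\kappa(u,r) \le 2(r-u)^2$ for $0 \le u \le r$.

Choosing $r = \max_{|z| \le b_n} \phi(v-z)$ shows that
$e_n \le 8 b_n^2 \max (\phi')^2$ and that $e_n$ vanishes outside a fixed
bounded set. Where $\phi(v) = 0$, also $\phi'(v) = 0$, and the same choice
gives $e_n(v) = O(b_n^4)$. Where $\phi(v) > 0$, choosing $r = \phi(v)$ and
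using Taylor's theorem gives $\limsup_n e_n(v)/b_n^2 \le 2\phi'(v)^2$.
The reverse Fatou lemma concludes the proof.
\end{proof}

Let $y$, $q$, and $t$ have the density $\phi^2$ and let $p$ have the density
$\psi^2$, where $\phi$ and $\psi$ are even, smooth, nonnegative, and compactly
supported in $(-1,1)$. Given $w = Z-p$, the square $p^2$ differs from $w^2$
by at most $2h|w| + h^2$. This number is at most $2h|p| + 3h^2$, so it tends
to 0 uniformly as $h \to 0$. Combining~(\ref{split}), (\ref{conditional}),
and Lemma~\ref{Fisher} yields
\begin{equation}
\limsup_{\gamma \to \infty} \gamma^2 L(\gamma)
\le 4 \int (\phi')^2 + 2 \int (\psi')^2
+ 8 \int (\phi')^2 \cdot \int p^2 \, \psi(p)^2 \, dp.
\end{equation}
The infimum of $\int (\phi')^2$ is the least Dirichlet eigenvalue $\pi^2/4$,
and the infimum of $\int ((\psi')^2 + \pi^2 p^2 \psi^2)$ is $\omega$
(both ground states are even and nonnegative). So the limit superior is
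at most $\pi^2 + 2\omega$.

For the lower bound, let the masks be arbitrary and independent, and let $Z$
be $\pm h$ with equal probabilities. From $V$, party~1 can compute
\begin{equation}
\xi = (y-Z,\; q-Z,\; p-Z,\; t - 2Zp + Z^2),
\end{equation}
the last entry being $(Z-p)^2 - (p^2-t)$. For a function $\Phi$ with
$h|\Phi| < 1$, the two numbers $(1 \mp h\Phi(\xi))/2$ form a candidate for the
posterior probabilities of $Z = \pm h$. The expected logarithmic loss of any
candidate is at least $H(Z \,|\, \xi)$, so
\begin{equation}
I(X;V) \ge \E \ln\bigl(1 - Z \, \Phi(\xi)\bigr).
\end{equation}
Suppose that $\Phi$ is smooth near $[-1,1]^4$. Expanding in $Z$ and averaging
over $Z = \pm h$ gives
\begin{equation}
\label{expansion}
I(X;V) \ge h^2 \, \E\left( \frac{\partial\Phi}{\partial y}
+ \frac{\partial\Phi}{\partial q} + \frac{\partial\Phi}{\partial p}
+ 2p \, \frac{\partial\Phi}{\partial t} - \frac{\Phi^2}{2} \right) - O(h^3),
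\end{equation}
where $\Phi$ and its derivatives are evaluated at $(y,q,p,t)$. The remainder
depends only on bounds for $\Phi$ and its first two derivatives
near $[-1,1]^4$.

Fix $\ell > 1$, and let $\psi_0$ be the eigenfunction for $\omega$ that is
positive on $(-1,1)$. For $|x| < \ell$, define
\begin{equation}
u(x) = \frac{\pi}{\ell} \tan\frac{\pi x}{2\ell}, \qquad
v(x) = -2 \, \frac{d}{dx} \ln \psi_0(x/\ell).
\end{equation}
Differentiation shows that
\begin{equation}
\label{Riccati}
u'(x) - \frac{u(x)^2}{2} = \frac{\pi^2}{2\ell^2}, \qquad
v'(x) - \frac{v(x)^2}{2} = \frac{2\omega}{\ell^2} - \frac{2\pi^2 x^2}{\ell^4}.
\end{equation}
With the constants $c_1 = \E\, u(y)$, $c_2 = \E\, u(q)$,
and $c_3 = \E\, u(t)$, we choose
\begin{equation}
\Phi(y,q,p,t) = (u(y) - c_1) + (u(q) - c_2) + v(p) + 2p \, (u(t) - c_3).
\end{equation}
The three constants have magnitude at most $u(1)$, so the remainder
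in~(\ref{expansion}) is uniform over all masks. By independence, the four
summands of $\Phi$ are pairwise orthogonal, whence
\begin{equation}
\E\, \Phi^2
\le \E\, u(y)^2 + \E\, u(q)^2 + \E\, v(p)^2 + 4 \, \E\, p^2 \cdot \E\, u(t)^2.
\end{equation}
The derivatives in~(\ref{expansion}) sum to
$u'(y) + u'(q) + v'(p) + 2(u(t) - c_3) + 4p^2 u'(t)$, whose fourth term has
mean 0. By~(\ref{Riccati}), the expectation in~(\ref{expansion}) is therefore
at least
\begin{equation}
\frac{\pi^2}{\ell^2} + \frac{2\omega}{\ell^2}
+ 2\pi^2 \left( \frac{1}{\ell^2} - \frac{1}{\ell^4} \right) \E\, p^2
\ge \frac{\pi^2 + 2\omega}{\ell^2}.
\end{equation}
Letting first $h \to 0$ and then $\ell \to 1$ gives
$\liminf \gamma^2 L(\gamma) \ge \pi^2 + 2\omega$. Converting from nats to bits
yields~(\ref{sharp}) and proves Theorem~\ref{Beaver}.

\end{document}
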